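# Momentum Improves SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that momentum improves the worst-case sample complexity of SGD on smooth non-convex objectives. With a Lipschitz Hessian and bounded variance, SGD needs $\Omega(1/\epsilon^{4})$ samples to find an $\epsilon$-critical point, for every schedule of learning rates and batch sizes and every way of averaging the iterates. Ordinary heavy-ball momentum needs only $O(1/\epsilon^{3.5})$. The lower bound holds in dimension four, with derivatives of all orders bounded. Next, we consider bounded noise and bounded learning rates. At every order of smoothness, fixed schedules need $\Omega(1/\epsilon^{3.5})$ samples and arbitrary adaptive rules need $\Omega(1/\epsilon^{10/3})$, whereas momentum with extrapolation is known to approach the exponent $3$. Finally, we construct one smooth problem on which heavy-ball momentum needs $O(1/\epsilon^2)$ samples, while SGD, normalized SGD, signSGD, AdaGrad and RMSProp need $\Omega(1/\epsilon^4)$, even if they are retuned at every step with full knowledge of the problem.

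## 1 Momentum in Non-Convex Stochastic Optimization

Neural networks are usually trained with momentum, yet its standard guarantee is the same as that of SGD. This paper asks whether a better analysis, or better tuning, could make SGD as fast as momentum methods. We prove that it could not.

We wish to minimize $F:\mathbb R^d\to\mathbb R$, starting from $w_1=0$. An oracle returns $g(w,\xi)$ for a fresh i.i.d. sample $\xi$, and the goal is an *$\epsilon$-critical point*: an output $\hat w$ with $\mathbb E\|\nabla F(\hat w)\|\le\epsilon$. The usual assumptions are

$$\|\nabla F(w)-\nabla F(w')\|\le L\|w-w'\|,\tag{A1}$$
$$F\ge 0,\qquad F(0)\le R,\tag{A2}$$
$$\mathbb E\,g(w,\xi)=\nabla F(w),\qquad \mathbb E\|g(w,\xi)-\nabla F(w)\|^2\le\sigma^2.\tag{A3}$$

By *SGD with $N$ samples* we mean
$$w_{t+1}=w_t-\eta_tg_t,\tag{1}$$
where $g_t$ averages $b_t$ fresh oracle answers at $w_t$ and $\sum_tb_t\le N$. A *schedule* is a sequence of pairs $(\eta_t,b_t)$ with $\eta_t>0$, fixed in advance. Heavy-ball momentum (Polyak, 1964) is the update
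$$m_t=\beta m_{t-1}+(1-\beta)g(w_t,\xi_t),\qquad w_{t+1}=w_t-\eta m_t,\qquad m_0=0.\tag{2}$$

Under (A1)–(A3), SGD needs $O(1/\epsilon^4)$ samples (Ghadimi and Lan, 2013), and no algorithm has a better dimension-free guarantee (Arjevani et al., 2023). A worst-case advantage for momentum therefore requires more structure. The standard choice is second-order smoothness:
$$\|\nabla^2F(w)-\nabla^2F(w')\|_{\rm op}\le\rho\|w-w'\|.\tag{A4}$$

Cutkosky and Mehta (2020) showed that under (A1)–(A4), normalized SGD with an extrapolated momentum needs only $O(1/\epsilon^{3.5})$ samples. They suggested that this helps to explain the success of momentum. Cutkosky, Mehta and Orabona (2023) and Zhang and Cutkosky (2024) reached the same rate with updates closer to (2). He (2024, Theorem 4) extended the extrapolation idea to every $p\ge2$. If (A1)–(A3) hold and $\nabla^pF$ is Lipschitz, his normalized momentum method finds an $\epsilon$-critical point with
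$$\tilde O\big(1/\epsilon^{3+1/p}\big)\tag{3}$$
gradient evaluations, independently of $d$.

These results improve on an *upper* bound for SGD, so they do not show that momentum is needed. There were also reasons to doubt that it is. Fang, Lin and Zhang (2019) obtained $\tilde O(1/\epsilon^{3.5})$ for averaged SGD without momentum, under stronger assumptions on the samples. Kidambi et al. (2018) and Wang et al. (2024) identified stochastic settings in which heavy-ball momentum gives essentially no gain.

The closest lower bounds are those of Drori and Shamir (2020). They prove $\Omega(1/\epsilon^4)$ for SGD when either (A4) or averaging is removed, which leaves open the case where both are present. For noiseless convex problems, Ma and Chen (2026) showed that step-size schedules cannot match the accelerated rate.

We give what are, to our knowledge, the first worst-case separations between SGD and momentum for the gradient norm on smooth non-convex problems with constant noise. Every lower bound in the table permits arbitrary averaging and holds at all orders of smoothness $p$.

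| Learning rates of SGD | Noise | SGD needs | Momentum achieves |
|---|---|---|---|
| any schedule | bounded variance | $\Omega(\epsilon^{-4})$ | $O(\epsilon^{-3.5})$ by (2), for $p\ge2$ |
| any bounded schedule | bounded | $\Omega(\epsilon^{-3.5})$ | (3), smaller for $p\ge3$ |
| any bounded adaptive rule | bounded | $\Omega(\epsilon^{-10/3})$ | (3), smaller for $p\ge4$ |

The first row is exactly the setting (A1)–(A4), and it fixes the complexity of scheduled SGD at $\Theta(1/\epsilon^4)$. We also show that on a single problem, the advantage of (2) over a much larger class of methods can be quadratic.

Call a problem *regular* if it satisfies (A2) with $R=10$ and (A3) with $\sigma=1$, and $F\in C^\infty$ has $\|\nabla^kF\|_{\rm op}\le C_k$ for every $k\ge1$. Here $C_1,C_2,\dots$ is one universal sequence, determined by our constructions and independent of $\epsilon$, $d$ and the algorithm. We write $c$ for a small positive universal constant.

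This normalization loses only constants. Multiplying $F$ and $g$ by a small constant $\kappa$ meets any prescribed positive values of $R$, $\sigma$ and the first $p$ Lipschitz constants. It rescales $\epsilon$ by $\kappa$ and turns a restriction $\eta_t\le1$ into $\eta_t\le1/\kappa$.

Sections 2, 3 and 4 prove the three rows of the table. Section 5 gives the quadratic separation, and Section 6 lists open problems.

## 2 A Separation with Second-Order Smoothness

To see the obstacle, consider SGD with a constant learning rate $\eta$. Assumption (A3) allows a sample of size $1/\eta$ once every $1/\eta^2$ steps. Such a sample moves SGD a unit distance at once, across any barrier in the way. Between two jumps, a gradient of size $\epsilon$ lowers the objective by about $\epsilon^2/\eta$. If every jump undoes this progress, SGD must use $\eta\lesssim\epsilon^2$, which gives the classical rate. Momentum spreads the same displacement over many steps, during which the barrier pushes back.

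**Theorem 1.** *Let $\epsilon\le c$ and $N\le c/\epsilon^4$. For every schedule with at most $N$ samples, there is a regular problem on $\mathbb R^4$ such that, with probability at least $0.99$, every linear combination $w$ of the iterates of (1) has $\|\nabla F(w)\|\ge2\epsilon$.*

Before the proof, we introduce two tools. Let $\Psi$ be the triangle wave $\arcsin(\sin s)$, convolved with a smooth even probability density supported in $[-\frac12,\frac12]$. All derivatives of $\Psi$ are bounded, and
$$|\Psi|\le2,\qquad|\Psi'|\le1,\qquad\Psi(s+\pi)=-\Psi(s),\qquad\Psi(s)=s\ \text{ on }[-1,1].$$

The second tool is a *clock*, which lets an i.i.d. oracle depend on the round. Given a schedule, put $S=1+\sum_t\eta_t$. Add a noiseless coordinate $y$, and add $2+\Psi(y/\sqrt S)$ to the objective. Then $y_t=-S^{-1/2}\sum_{s<t}\eta_s$ is deterministic and strictly decreasing, so the oracle can read $t$ from its query. At all other values of $y$, it returns the exact gradient. The new term has universally bounded derivatives and can only increase the gradient norm. We omit it from the formulas below.

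*Proof of Theorem 1.* Let $a=4\epsilon\le1$ and define
$$\phi=ax+z-\tfrac18\sin 8z,\qquad F(x,z,u)=3+\Psi(\phi)+\big(1-\Psi'(\phi)^2\big)\sin u.$$
This function is nonnegative, and its derivatives are bounded independently of $a$. On the hyperplane $u=0$,
$$\|\nabla F\|^2\ge a^2\Psi'(\phi)^2+\big(1-\Psi'(\phi)^2\big)^2\ge a^2/4.$$
It therefore suffices to keep all iterates in this hyperplane.

Call a point *good* if $u=0$, $z\in\frac\pi4\mathbb Z$, and $\phi=k\pi+e$ with $k\in\mathbb Z$ and $|e|\le1$. Its *offset* is $e$ and its *sign* is $\varsigma=(-1)^k$. The origin is good. At a good point, $\nabla F=(a\varsigma,0,0)$, so the gradient step changes $\phi$ by $-a^2\eta\varsigma$.

The oracle adds noise only at good points, and only to the coordinate $z$. In a round with parameters $(\eta,b)$, we specify the displacement $\zeta$ caused by one sample. The noise itself is then $-b\zeta/\eta$.

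- **Long rounds, $\eta^2\ge4\pi^2b$.** Choose $\delta\in\{0,\frac\pi4,\dots,\frac{7\pi}4\}$ so that $e-a^2\eta\varsigma+\delta$ is within $\pi/8$ of $2\pi\mathbb Z$. Let $\zeta=\delta/b-2\pi$ with probability $\delta/(2\pi b)$, and $\zeta=\delta/b$ otherwise. Then $\mathbb E\zeta=0$ and $\mathbb E\zeta^2\le4\pi^2/b$, so the noise has variance at most $1$. The $b$ displacements always sum to $\delta$ modulo $2\pi$. Hence the next iterate is good, with the same sign and an offset of size at most $\pi/8$.

- **Short rounds, $\eta^2<4\pi^2b$.** Put $q=\eta^2/(8\pi^2b^2)$. Let $\zeta=\pm\pi$ with probability $q/2$ each, and $\zeta=0$ otherwise. The noise has mean zero and variance $1/8$. The offset changes by $-a^2\eta\varsigma$, and each nonzero $\zeta$ flips the sign.

Renumber the short rounds $1,\dots,n$. Their samples define a sign process $\varsigma_1=1,\varsigma_2,\dots,\varsigma_{n+1}$, which we continue even if an iterate stops being good. It satisfies
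$$\mathbb E[\varsigma_{t+1}\mid\varsigma_1,\dots,\varsigma_t]=(1-\gamma_t)\varsigma_t,\qquad\gamma_t=1-(1-2q_t)^{b_t}.$$
Since $2q_tb_t<1$, we have $\gamma_t\ge1-e^{-2q_tb_t}\ge q_tb_t$, and so $\eta_t^2/\gamma_t\le80b_t$.

Let $X_t=\sum_{s<t}\eta_s\varsigma_s$. Measuring the offset from the last long round, or from the start, shows by induction that all iterates are good provided
$$\pi/8+2a^2\max_t|X_t|\le1.\tag{4}$$

To bound $X_t$, define $A_{n+1}=0$ and $A_t=\eta_t+(1-\gamma_t)A_{t+1}$. Then $Z_t=X_t+A_t\varsigma_t$ is a martingale, and $Z_{t+1}-Z_t$ has variance at most $2\gamma_tA_{t+1}^2$. Convexity of the square gives
$$A_t^2\le\eta_t^2/\gamma_t+(1-\gamma_t)A_{t+1}^2.$$
Summing from any $t$ onward,
$$A_t^2+\sum_{s\ge t}\gamma_sA_{s+1}^2\le80N.$$
By Kolmogorov's maximal inequality, with probability at least $0.99$,
$$\max_t|X_t|\le\max_t|Z_t-Z_1|+2\max_tA_t\le\sqrt{16000N}+2\sqrt{80N}\le150\sqrt N.$$
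Thus (4) holds whenever $\sqrt N\le1/(600a^2)$. ∎

We now show that turning on momentum, with no normalization, clipping or extrapolation, is enough to beat this bound. The argument adapts those of Cutkosky, Mehta and Orabona (2023) and Zhang and Cutkosky (2024). We include it so that both sides of the separation use the same assumptions, and we do not claim the rate as new.

**Theorem 2.** *Assume (A1)–(A4) and $\epsilon\le\sigma$. Run (2) for $T$ steps with*
$$K=\Big\lceil\frac{4\sigma^2}{\epsilon^2}\Big\rceil,\quad\beta=1-\frac1K,\quad\eta=\min\Big(\frac1L,\frac1{K\sqrt{\rho\epsilon}}\Big),\quad T=\max\Big(2K,\Big\lceil\frac{4R}{\eta\epsilon^2}\Big\rceil\Big).$$
*Let $\bar w$ be the average of a uniformly random window of $K$ consecutive iterates. Then $\mathbb E\|\nabla F(\bar w)\|\le6\epsilon$, and*
$$T=O\Big(\frac{LR+\sigma^2}{\epsilon^2}+\frac{R\sqrt\rho\,\sigma^2}{\epsilon^{3.5}}\Big).$$

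The proof rests on a lemma that we will use again in Section 5.

**Lemma 3.** *Assume (A1)–(A3). Run (2) with $\beta=1-1/K$ and $\eta\le1/L$ for $T\ge2K$ steps, where $K$ is a positive integer. Put $\mu^2=\frac{2R}{\eta T}+\frac{2\sigma^2}K$. Draw $j$ uniformly from $\{1,\dots,T-K+1\}$ and let $W=\{j,\dots,j+K-1\}$. Then*
$$\mathbb E\Big\|\frac1K\sum_{t\in W}\nabla F(w_t)\Big\|\le5\mu,\qquad\mathbb E\max_{s,t\in W}\|w_s-w_t\|^2\le2(\eta K\mu)^2.$$

*Proof.* Write $g_t=g(w_t,\xi_t)$. Smoothness and (A3) give
$$F(w_{t+1})\le F(w_t)-\eta\langle\nabla F(w_t),m_t\rangle+\tfrac\eta2\|m_t\|^2,\qquad\mathbb E\langle\nabla F(w_t),m_t\rangle\ge\mathbb E\langle g_t,m_t\rangle-\tfrac{\sigma^2}K.$$
The identity $g_t=m_t+(K-1)(m_t-m_{t-1})$ implies
$$\langle g_t,m_t\rangle\ge\|m_t\|^2+\tfrac{K-1}2\big(\|m_t\|^2-\|m_{t-1}\|^2\big).$$
Summing over $t$ yields $\sum_{t\le T}\mathbb E\|m_t\|^2\le T\mu^2$. Hence $\mathbb E\|m_{j+i}\|^2\le2\mu^2$ for $-1\le i\le K-1$. The second claim follows from Cauchy–Schwarz.

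The same identity gives
$$\frac1K\sum_{t\in W}g_t=\frac1K\sum_{t\in W}m_t+\beta(m_{j+K-1}-m_{j-1}),$$
whose expected norm is at most $3\sqrt2\mu$. The average noise over $W$ has expected norm at most $\sigma/\sqrt K\le\mu/\sqrt2$. Adding these proves the first claim. ∎

*Proof of Theorem 2.* The parameters ensure $\mu\le\epsilon$. Expand $\nabla F(w_t)$ around $\bar w$ and average over $W$. The linear terms cancel, so (A4) and Lemma 3 give
$$\mathbb E\|\nabla F(\bar w)\|\le5\mu+\rho(\eta K\mu)^2\le6\epsilon.\qquad∎$$

## 3 Bounded Noise and Higher-Order Smoothness

Theorem 1 uses rare large samples. We next show that even with bounded noise, no amount of smoothness takes scheduled SGD with bounded learning rates below the exponent $3.5$.

**Theorem 4.** *Let $\epsilon\le c$ and $N\le c/\epsilon^{3.5}$. For every schedule with at most $N$ samples and $\eta_t\le1$, there is a regular problem with $\|g-\nabla F\|\le1$ such that, with probability at least $0.99$, every convex combination $w$ of the iterates of (1) has $\|\nabla F(w)\|\ge2\epsilon$.*

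The idea is that noise in a direction of varying curvature pushes SGD toward flatter regions. This effect is familiar from work on implicit regularization (Blanc et al., 2020; Damian et al., 2021). We arrange for the push to oppose the gradient along the whole path to a critical point.

The following construction serves both this section and the next. Let $x\in\mathbb R$, and let $z$ consist of finitely many blocks $z_j\in\mathbb R^M$, where $M=50N^2$. Write $q_j=\|z_j\|^2$ and $a=4\epsilon$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$. Set
$$F(x,z)=4-\Psi(ax)+\tfrac12\chi(\|z\|^2)\sum_j\lambda_j(x)q_j.\tag{5}$$
The curvatures will satisfy $|\lambda_j|\le1$, so $F\ge0$, and they will have universally bounded derivatives. The $k$-th $x$-derivative of the sum in (5) is a quadratic form in $z$ with operator norm $\max_j|\lambda_j^{(k)}(x)|$. Since $\|z\|^2\le3$ on the support of the last term, every derivative of $F$ has a universal bound, whatever the number and size of the blocks.

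A sample consists of a uniform index $i\in\{1,\dots,M\}$ and an independent random sign. The oracle *excites block $j$ with amplitude $\theta_j$* by adding $\theta_j$ times this sign to coordinate $i$ of that block of the gradient. With probability at least $0.99$, the first $N$ indices are distinct. We work on this event, on which every sample hits coordinates that are still zero.

On the convex set $\mathcal C=\{|x|\le1/a,\ \|z\|^2\le2\}$, we have $\nabla_{z_j}F=\lambda_jz_j$ and
$$-\partial_xF=v:=a-\tfrac12\sum_j\lambda_j'(x)q_j.$$
Marking the next iterate with $+$, a round that starts in $\mathcal C$ obeys
$$x^+=x+\eta v,\qquad q_j^+=(1-\eta\lambda_j(x))^2q_j+\eta^2\theta_j^2/b.\tag{6}$$

*Proof of Theorem 4.* Let $r=\sqrt a\le1/10$. For $0\le j\le\lceil1/(ar)\rceil$, define
$$s_j=x-(j-2)r,\qquad\lambda_j=\tanh s_j.$$
Add one more block $z_*$, with constant curvature $\lambda_*=r$. Sums over $j$ below exclude this block.

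In each round, call $k=\lfloor x/r\rfloor$ the *active* index, so that $s_k\in[2r,3r)$. The oracle excites blocks $k$ and $*$ with a common amplitude $\theta\le1/2$. This adds $I=\eta^2\theta^2/b$ to both $q_k$ and $q_*$. We choose the largest $I\le\eta^2/(4b)$ for which $v^+\ge0$. The recursion (6) is deterministic, so these choices can be computed in advance and implemented with the clock.

We prove by induction that the iterate lies in $\mathcal C$, that $x\ge0$, and that
$$0\le v\le a,\qquad q_j=0\ \ (j>k),\qquad q_j\le4a\,e^{-(s_j-4r)_+/r}\ \ (j\le k).\tag{7}$$

Assume this at the current iterate. Then $0\le x^+-x\le\eta a=\eta r^2$. For $j\le k$, we have $r\le\lambda_j\le1$ and $0\le\lambda_j'(x^+)\le\lambda_j'(x)$. Thus $I=0$ would give $v^+\ge v$. So $I$ is well defined, and $0\le v^+\le a$.

Let $j\le k$. If $s_j^+\le4r$, then $\lambda_j'(x^+)\ge1/2$, and $v^+\ge0$ forces $q_j^+\le4a$. Otherwise $j$ was not active, and
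$$q_j^+\le e^{-2\eta r}q_j\le e^{-(x^+-x)/r}q_j.$$
Blocks with $j>k$ remain zero. This proves (7) at the next iterate.

Summing (7) gives $\sum_js_jq_j=O(ar)$. Since $|\tanh''|\le1$ and $a\le\lambda_j\le s_j$ for $j\le k$, we obtain, for a universal constant $C$,
$$v^+\le v+\tfrac12\sum_{j\le k}(\eta a+2\eta\lambda_j)q_j-\tfrac I4\le v+C\eta ar-\tfrac I4.\tag{8}$$

Now consider the potential $x+v/r$. If $v^+=0$, it changes by $\eta v-v/r\le0$. Otherwise $I=\eta^2/(4b)$, and by (8) the change is at most
$$(1+C)\eta a-\frac{\eta^2}{16rb}\le4(1+C)^2a^2rb.$$
Therefore $x^+\le r+4(1+C)^2a^2rN\le1/a$ when $c$ is small.

To bound $z$, let $Y=q_*+4v$. By (6) and (8),
$$Y^+\le(1-\eta r)Y+4(1+C)\eta ra.$$
Since $Y=4a$ initially, $Y\le4(1+C)a$ throughout.

Each sample creates two equal coordinates, one in the active block and one in $z_*$. Later rounds multiply the first by a factor in $[0,1-\eta r]$ and the second by $1-\eta r$. So the two coordinates keep a common sign, and the second is at least as large in absolute value. This property passes to convex combinations of iterates, where it gives
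$$\sum_jq_j\le q_*.\tag{9}$$
In particular $\|z\|^2\le2q_*=O(a)$ at every iterate, which is at most $2$ for small $c$. This completes the induction.

Finally, take any convex combination of iterates. It lies in $\mathcal C$. If $q_*\le a$, then (9) gives $v\ge a/2$. If $q_*>a$, then $\|\nabla_{z_*}F\|=r\sqrt{q_*}>a$. In both cases $\|\nabla F\|\ge a/2=2\epsilon$. ∎

## 4 Adaptive Learning Rates

The oracles above know the next learning rate. We now remove that knowledge and allow $\eta_t$ and $b_t$ to depend on anything, including $F$, the current batch and future samples. This covers gradient clipping, AdaGrad-Norm, Polyak steps, line searches and random schedules, whenever their learning rates are bounded.

**Theorem 5.** *Let $\epsilon\le c$ and $N\le c/\epsilon^{10/3}$. There is a regular problem with $\|g-\nabla F\|\le1$ for which the following holds with probability at least $0.99$. For all choices of $\eta_t\in[0,1]$ and $b_t$ with $\sum_tb_t\le N$ simultaneously, every convex combination $w$ of the iterates of (1) has $\|\nabla F(w)\|\ge2\epsilon$.*

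In the previous construction, an unexpectedly long step could push $x$ back to where an excited block has negative curvature. We therefore make all curvatures positive, at the cost of a coarser length scale.

*Proof.* Use (5) with $r=a^{1/3}\le1/10$. For $0\le j\le J=\lceil1/(ar)\rceil$, define
$$s_j=x-(j-1)r,\qquad\lambda_j=\tfrac12\big(r^2+\tanh^2s_j\big).$$
The derivative $\lambda_j'$ has the sign of $s_j$, and $|\lambda_j'|\le|\tanh s_j|\le|s_j|$. For $s_j\in[r,2r]$, we have $\lambda_j'\ge r/2$ and $\lambda_j\le5r^2/2$.

First we show that the gradient is large throughout $\mathcal C$. We have $\lambda_j^2\ge\frac12r^3|\tanh s_j|\ge\frac a2|\lambda_j'|$, so
$$|v-a|\le\frac1a\sum_j\lambda_j^2q_j=\frac{\|\nabla_zF\|^2}a.$$
Either $\|\nabla_zF\|\ge a/2$ or $v\ge3a/4$. It remains to keep the iterates in $\mathcal C$.

At a query point, let the active index $k$ be the largest element of $\{0,\lfloor x/r\rfloor\}\cup\{j:z_j\ne0\}$, capped at $J$. The oracle excites block $k$ with amplitude $1/2$ if $q_k\le8r^2$, and otherwise adds no noise. We may ignore rounds with $\eta=0$. After any other round, the active block is nonzero and stays so. Hence $k$ never decreases. Call the rounds with a given value of $k$ *stage $k$*.

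We prove by induction that $-r\le x\le1/a$, $k<J$ and $\|z\|^2\le2$. While these hold, we have $x<(k+1)r$ and the following three facts.

1. Since $s_j\le x+r$, we have $v\ge-(x+r)$. So $x^+\ge-r$.
2. If $x<kr$, then $v\le a+(kr-x)$. So $x^+\le kr+a$.
3. If $kr\le x<(k+1)r$, then every nonzero block has $s_j>0$. So $v\le a-rq_k/4\le a$.

By facts 2 and 3, $k$ grows by at most one per round. Moreover, each completed stage ends with a *crossing*: a run of consecutive rounds that all start in $[kr,(k+1)r)$, beginning at $x\le kr+a$ and finishing at $x\ge(k+1)r$.

By fact 3, a crossing has $\sum\eta\ge(r-a)/a\ge1/(2r^2)$. Since $\lambda_j\ge r^2/2$, it multiplies $q_j$ by at most $e^{-1/2}$ for every $j<k$. No $q_j$ ever exceeds $8r^2+1/4\le1/3$. Therefore
$$\|z^+\|^2\le\tfrac13\Big(1+\sum_{n\ge0}e^{-n/2}\Big)<2.$$

Next we count the samples in a crossing. Holding $k$ fixed, define
$$D=(4r^2-q_k)_+,\qquad\Phi=x+\frac D{8r}.$$
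Fact 3 gives $v\le rD/4$. If $D^+=0$, then $\Phi^+-\Phi\le rD/4-D/(8r)\le0$.

If $D^+>0$, then $q_k<8r^2$, because $(1-\eta\lambda_k)^2\ge1/2$. So the block was excited, and
$$D^+-D\le q_k-q_k^+\le40\eta r^4-\frac{\eta^2}{4b}.$$
It follows that
$$\Phi^+-\Phi\le6\eta a-\frac{\eta^2}{32rb}\le288a^2rb.$$

Over a crossing, $\Phi$ rises by at least $r-a-r/2\ge r/4$. Each completed stage therefore uses at least $1/(1152a^2)$ samples. Thus $k^+\le1152a^2N$. For small $c$, this gives $k^+<J$ and $x^+<(k^++1)r\le1/a$, completing the induction. ∎

## 5 A Quadratic Speedup

Theorems 4 and 5 separate SGD from momentum with extrapolation. Our last result returns to the plain update (2) and compares it with a larger class, which allows unbounded and per-coordinate learning rates. Call a method *momentum-free* if it has the form
$$w_{t+1,i}=w_{t,i}-\varphi_t\big(|g_{1,i}|,\dots,|g_{t,i}|\big)\,g_{t,i},\tag{10}$$
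where $\varphi_t\ge0$ is non-increasing in each argument, and coordinates with $g_{t,i}=0$ do not move. The functions $\varphi_t$ and the batch sizes may depend on $F$ and on all samples.

Taking $\varphi_t$ constant gives (1) with an arbitrary nonnegative learning rate, including normalized SGD. Other choices give signSGD, AdaGrad, RMSProp, and Adam with $\beta_1=0$.

**Theorem 6.** *Let $\epsilon\le\min(\sigma/3,\sqrt{LR}/20)$, and suppose $N=\lfloor10^{-6}LR\sigma^2/\epsilon^4\rfloor\ge1$. There is a problem satisfying (A1)–(A3), with $F(0)=R$ and additive noise $g(w,\xi)=\nabla F(w)+\xi$, $\|\xi\|\le\sigma$, on which each of the following holds with probability at least $0.99$.*

1. *For every momentum-free method with at most $N$ samples, every convex combination $w$ of the iterates has $\|\nabla F(w)\|\ge2\epsilon$ and $F(w)\ge\frac{39}{40}R$.*
2. *Update (2), with $\eta=1/L$ and $1-\beta=\Theta(\epsilon^2/\sigma^2)$, uses $O\big((LR+\sigma^2)/\epsilon^2\big)$ samples and outputs a random iterate $\hat w$ with $\|\nabla F(\hat w)\|\le\epsilon$ and $F(\hat w)\le7\epsilon^2/L$.*

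On this problem, momentum replaces the product of $LR/\epsilon^2$ and $\sigma^2/\epsilon^2$ by their sum. The lower bound is as large as it can be, since SGD attains the product on every problem.

The objective is a valley with terraced walls. Each sample moves some coordinates onto a flat terrace, where a momentum-free method leaves them forever. The height gained in this way cancels the progress along the valley. The proof is in Appendix A.

## 6 Conclusion and Future Work

Under the assumptions of Cutkosky and Mehta (2020), scheduled SGD has sample complexity $\Theta(1/\epsilon^4)$, and adding momentum lowers it to $O(1/\epsilon^{3.5})$. With more smoothness, a polynomial gap to extrapolated momentum survives both bounded noise and bounded adaptive learning rates. On individual problems, plain momentum can be quadratically faster than every method of the form (10).

Several questions remain. We do not know whether an adaptive rule attains the exponent $10/3$ in Theorem 5, or whether Theorems 4 and 5 hold for unbounded learning rates. We also do not know whether the plain update (2) can go below the exponent $3.5$ in the worst case when $p\ge3$. Our lower bounds do not treat weight decay or injected perturbations. Finally, the noise in Sections 2–4 is adversarial and depends on the query point, and it would be useful to learn whether similar effects occur in trained networks.

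## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
- G. Blanc, N. Gupta, G. Valiant and P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. *COLT*, 2020.
- A. Cutkosky and H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.
- A. Cutkosky, H. Mehta and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.
- A. Damian, T. Ma and J. Lee. Label noise SGD provably prefers flat global minimizers. *NeurIPS*, 2021.
- Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.
- C. Fang, Z. Lin and T. Zhang. Sharp analysis for nonconvex SGD escaping from saddle points. *COLT*, 2019.
- S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 2013.
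- C. He. A stochastic first-order method with multi-extrapolated momentum for highly smooth unconstrained optimization. arXiv:2412.14488, 2024 (version of April 2025).
- R. Kidambi, P. Netrapalli, P. Jain and S. Kakade. On the insufficiency of existing momentum schemes for stochastic optimization. *ICLR*, 2018.
- J. Ma and Y. Chen. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418, 2026.
- B. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Computational Mathematics and Mathematical Physics*, 1964.
- R. Wang, S. Malladi, T. Wang, K. Lyu and Z. Li. The marginal value of momentum for small learning rate SGD. *ICLR*, 2024.
- Q. Zhang and A. Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. *ICML*, 2024.

## A Proof of Theorem 6

Set
$$a=2\epsilon,\quad k=\Big\lfloor\frac{\sigma^2}{2a^2}\Big\rfloor,\quad\kappa=\frac ak,\quad\tau=\frac{80\kappa}L,\quad\Gamma=\kappa\sqrt{kN},\quad\gamma=\frac{\sqrt{LR}}8.$$
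Then $k\ge\sigma^2/(16\epsilon^2)$, so $\Gamma^2=a^2N/k\le64\cdot10^{-6}LR$.

The variables are $x,y\in\mathbb R$ and a vector $z$ made of $50N^2$ blocks. Each block has $k$ coordinates of type $0$ and $k$ of type $1$. The noise $\xi$ is $\pm a$ times the indicator vector of a uniformly random block, with a random sign. It has mean zero, and $\|\xi\|^2=2ka^2\le\sigma^2$.

**The objective.** For $\nu\in\{0,1\}$, let $S_\nu$ be the even function with $S_\nu(0)=0$ and
$$S_\nu'(u)=4\sum_{n\ge0}\big(1-|u-1-2\nu-4n|\big)_+\qquad(u\ge0).$$
Each $S_\nu'$ is bounded by $4$, is $4$-Lipschitz and vanishes at $0$. Also $S_\nu(u)\ge|u|-4$. The key property is that at every $u$, at least one of $S_0'(u)$ and $S_1'(u)$ is zero.

Let $V_i(z)=\tau S_{\nu(i)}(z_i/\tau)$, where $\nu(i)$ is the type of coordinate $i$. Define
$$h(z)=\max\Big\{\langle p,V(z)\rangle-\frac\tau{2\kappa}\|p\|^2:\ 0\le p_i\le\kappa,\ \|p\|\le\Gamma\Big\}.$$
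The maximizer $p$ is the projection of $(\kappa/\tau)V$ onto a convex set, so it is $(\kappa/\tau)$-Lipschitz in $V$. Moreover $\partial_ih=p_iS'_{\nu(i)}(z_i/\tau)$. Hence $h(0)=0$ and $\|\nabla h\|\le4\Gamma$, and $\nabla h$ is Lipschitz with constant $(16+4)\kappa/\tau=L/4$.

For any set $I$ of at most $kN$ coordinates, $p=\kappa\mathbf 1_I$ is feasible. Since $\frac92\kappa\tau kN=360\Gamma^2/L\le R/40$, this gives
$$h(z)\ge\kappa\sum_{i\in I}|z_i|-\frac R{40}.\tag{11}$$

Let $Q(0)=0$ and $Q'(s)=\min(1,s_+/R)$. Define
$$\phi=ax+h(z),\qquad s=-\phi-\frac R4-\gamma y,\qquad\psi=\phi-Q(s),\qquad F=Q\Big(\psi+\frac{3R}2\Big).$$
Then $F\ge0$ and $F(0)=R$. We have $\|\nabla\phi\|^2\le a^2+16\Gamma^2\le\gamma^2$, and
$$\nabla\psi=(1+Q'(s))\nabla\phi+\gamma Q'(s)e_y.$$
So $\|\nabla s\|^2\le2\gamma^2$ and $\|\nabla\psi\|^2\le5\gamma^2$. The chain rule shows that $\nabla F$ is Lipschitz with constant at most $2\cdot\frac L4+7\gamma^2/R\le L$. Near any point with $y=0$ and $\phi\ge-R/40$, we have $F=R+\phi$.

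**Momentum-free methods.** With probability at least $0.99$, the first $N$ samples select distinct blocks. On this event, we show by induction that every iterate has these properties:

- $y=0$, and every unsampled block is zero and has had zero gradient in all earlier rounds.
- There is a set $I$ of *frozen* coordinates, $k$ from each sampled block, with $S'_{\nu(i)}(z_i/\tau)=0$ for $i\in I$.
- $ax+\kappa\sum_{i\in I}|z_i|\ge0$.

By (11), these properties imply that $F=R+\phi$ near the iterate. So $\partial_xF=a$, and the partial derivatives in $y$, in the unsampled blocks and in $I$ all vanish. Frozen coordinates receive no more noise, so they never move again.

Consider a round with batch size $b$. The coordinate $x$ decreases by $\eta a$, where $\eta=\varphi_t(a,\dots,a)$. Every coordinate of the $b$ new blocks moves from zero to absolute value $\eta'a/b$, where
$$\eta'=\varphi_t(0,\dots,0,a/b)\ge\eta.$$
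For at least one of the two types, $S_\nu'$ vanishes at $\pm\eta'a/(b\tau)$. Add the $kb$ new coordinates of that type to $I$. Then $\kappa\sum_{i\in I}|z_i|$ grows by $\kappa k\eta'a=\eta'a^2$, while $ax$ falls by only $\eta a^2$. This completes the induction.

Now let $I$ be the final frozen set. Each of its coordinates is first zero and then constant. So $ax+\kappa\sum_{i\in I}|z_i|$ is linear and nonnegative on the convex hull of the iterates. By (11), $\phi\ge-R/40$ on this hull. There $F\ge\frac{39}{40}R$ and $\partial_xF=2\epsilon$, which proves part 1.

**Momentum.** Both $\partial_xF$ and $\partial_yF$ are nonnegative everywhere. Since $y$ receives no noise, all iterates of (2) have $y\le0$.

Suppose that $y\le0$ and $\partial_xF+18\,\partial_yF\le\epsilon$, and write $\theta=Q'(\psi+3R/2)$. As $\partial_xF\ge\theta a$, we have $\theta<1$. Therefore
$$-R/2>\psi\ge-2s_+-R/4,$$
which gives $Q'(s)\ge1/8$ and $\partial_yF\ge\theta\gamma/8$. It follows that
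$$\|\nabla F\|\le\sqrt5\,\theta\gamma\le18\,\partial_yF\le\epsilon,\qquad F=\frac{R\theta^2}2\le\frac{7\epsilon^2}L.$$

Apply Lemma 3 with
$$\eta=\frac1L,\qquad K=\Big\lceil\frac{4\cdot10^8\sigma^2}{\epsilon^2}\Big\rceil,\qquad T=\max\Big(2K,\Big\lceil\frac{4\cdot10^8LR}{\epsilon^2}\Big\rceil\Big),$$
so that $\mu\le10^{-4}\epsilon$. Let $\hat w$ be a uniformly random iterate in the window $W$. Then
$$\mathbb E\big[\partial_xF(\hat w)+18\,\partial_yF(\hat w)\big]\le\sqrt{1+18^2}\cdot5\mu\le\epsilon/100.$$
The quantity in brackets is nonnegative. By Markov's inequality, it is at most $\epsilon$ with probability at least $0.99$. This proves part 2. ∎
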